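# Sharp Sample Error Bounds for Coefficient Regularization with Centers Taken from the Sample

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study $l_2$ coefficient regularized regression with a convex Lipschitz loss and a bounded kernel. For $m$ centers fixed in advance, Sheng and Xiang bounded the sample error by $O(1/(\lambda\sqrt m))$. We allow any number $N$ of the centers to be sample points and prove that the exact worst-case order is $\lambda^{-1}(m^{-1/2}+N^{3/8}m^{-3/4})$. Thus their order persists if and only if $N=O(m^{2/3})$, and the exponent is $3/8$ when the centers are the whole sample. For Mercer kernels we prove that their order persists for every $N$. The upper bounds have sub-Gaussian tails and need no capacity, smoothness or noise condition.

**Key Words:** Coefficient regularization, Lipschitz loss, sample dependent hypothesis space, indefinite kernel, sample error, generalized gradient.

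## 1 Introduction

Kernel algorithms commonly use the sample twice: to build the hypothesis space, and to select a function in it. This paper determines what the double use costs for coefficient regularization with a non-smooth loss.

Let $X$ be a compact metric space and $\rho$ a Borel probability measure on $Z=X\times\mathbb R$ with marginal $\rho_X$. The sample $z=(z_i)_{i=1}^m$, $z_i=(x_i,w_i)$, is drawn independently from $\rho$. The kernel $K:X\times X\to\mathbb R$ is continuous, with $k=\sup|K|>0$. It is called a Mercer kernel if it is also symmetric and positive semi-definite.

**Definition 1.** *A Lipschitz loss with rank $L>0$ is a convex function $V:\mathbb R\to\mathbb R_+$ with $V(0)=0$ and Lipschitz constant at most $L$.*

Put $\mathcal E(f)=\int_ZV(w-f(x))\,d\rho$. This covers losses of the form $V(|t|)$ as well as the pinball loss. A difference of two risks is read as the integral of the difference, so no moment of $w$ is needed. For centers $\overline Y=(y_1,\dots,y_m)$ and $\lambda>0$, write $f_\alpha=\sum_j\alpha_jK(\cdot,y_j)$ and

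$$\alpha_z=\arg\min_{\alpha\in\mathbb R^m}\Big\{\frac1m\sum_{i=1}^mV(w_i-f_\alpha(x_i))+\lambda m\|\alpha\|^2\Big\}.\tag{1}$$

Its noise free counterpart, with the same centers, is

$$\alpha^{(\rho)}=\arg\min_{\alpha\in\mathbb R^m}\mathcal R(\alpha),\qquad \mathcal R(\alpha)=\mathcal E(f_\alpha)+\lambda m\|\alpha\|^2.\tag{2}$$

The main estimate of Sheng and Xiang [17, Theorem 1] states that for a given $\overline Y$, with confidence $1-\delta$,

$$|\mathcal E(f_{\alpha_z})-\mathcal E(f_{\alpha^{(\rho)}})|\le\frac{4k^2L^2(4\log\frac2\delta+\sqrt m)\log\frac2\delta}{\lambda m}.\tag{3}$$

Given centers are well understood. Sridharan, Shalev-Shwartz and Srebro [18] bound $\mathcal R(\alpha_z)-\mathcal R(\alpha^{(\rho)})$ by $O(k^2L^2\log(2/\delta)/(\lambda m))$. This yields (3), up to a constant, with confidence factor $\sqrt{\log(2/\delta)}$. Nguyen-Cung and Nguyen [15] recently obtained the corresponding bound for all strongly convex Lipschitz problems. Both results require a hypothesis space that does not depend on the sample.

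The usual choice, also contemplated in [17], is $\overline Y=\overline X=(x_1,\dots,x_m)$. The total excess risk for this choice has been studied for least squares [11, 19] and for the pinball loss [12]. Related results concern Nyström methods [8] and independent random features [2, 16]. We know of no sharp estimate of the sample error in this case. The general bounds for data dependent classes [6, 10] give a uniform deviation of order $m^{-1/2}$, which strong convexity turns into a sample error of order $\lambda^{-1}m^{-1/4}$ only.

Three features of the problem shape our analysis.

- The vector $\alpha^{(\rho)}$ is itself random. The empirical generalized gradient at $\alpha^{(\rho)}$ is therefore not an average of independent terms.
- Replacing a center changes the objective by $O(1/m)$, but it can change the generalized gradients by a constant. The standard proof of $O(1/m)$ stability does not apply.
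- The optimal value does have bounded differences. We work with optimal values, and bound the total influence of the observations on the minimizer instead of each separate influence.

## 2 Main Results

Fix $0\le N\le m$. We assume throughout that

$$y_j=x_j\quad(j\le N),\qquad y_{N+1},\dots,y_m\ \text{ are given in advance}.$$

So $N=0$ is the setting of (3), and $N=m$ is $\overline Y=\overline X$. Define

$$r=\frac1{\sqrt m}+\frac{N^{3/8}}{m^{3/4}}.$$

The letters $C,c$ denote positive absolute constants, which may change from line to line.

**Theorem 1.** *Let $V$ be a Lipschitz loss with rank $L$. For every $\rho$, $K$, $\lambda>0$, $0\le N\le m$ and $0<\delta<1$, with confidence $1-\delta$,*

$$|\mathcal E(f_{\alpha_z})-\mathcal E(f_{\alpha^{(\rho)}})|\le L\|f_{\alpha_z}-f_{\alpha^{(\rho)}}\|_\infty\le\frac{Ck^2L^2}{\lambda}\,r\,\sqrt{\log\frac2\delta}.\tag{4}$$

*Moreover, $E[\mathcal R(\alpha_z)-\mathcal R(\alpha^{(\rho)})]\le Ck^2L^2r^2/\lambda$.*

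For Mercer kernels the second term of $r$ can be dropped.

**Theorem 2.** *If in addition $K$ is a Mercer kernel, then for every $0\le N\le m$, with confidence $1-\delta$, (4) holds with $m^{-1/2}$ in place of $r$, and*

$$\mathcal R(\alpha_z)-\mathcal R(\alpha^{(\rho)})\le\frac{Ck^2L^2}{\lambda m}\log\frac2\delta .$$

Theorem 2 extends both (3) and the bound of [18] to centers taken from the sample. For general kernels such an extension is false.

**Theorem 3.** *Let $V(t)=|t|$. There are absolute constants $c,m_0>0$ with the following property. For all $m\ge m_0$, $0\le N\le m$ and $\lambda>0$ there are a finite space $X$, a kernel with $k=1$, a finitely supported $\rho$ and points $y_{N+1},\dots,y_m$ such that, with probability at least $1/3$,*

$$\mathcal E(f_{\alpha_z})-\mathcal E(f_{\alpha^{(\rho)}})\ge cr/\lambda .$$

*The same holds with a Mercer kernel if $r$ is replaced by $m^{-1/2}$.*

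At fixed confidence, the sample error bounds of Theorems 1 and 2 are therefore sharp in $m$, $N$ and $\lambda$. This is a worst-case statement: the kernel that produces the second term of $r$ is non-symmetric and depends on $m$ and $N$.

**Corollary 1.** *Let $\overline Y=\overline X$, and let $V$ be the pinball, absolute or $\varepsilon$-insensitive loss. With confidence $1-\delta$ the sample error is at most $Ck^2\sqrt{\log(2/\delta)}/(\lambda m^{3/8})$. For a Mercer kernel it is at most $Ck^2\sqrt{\log(2/\delta)}/(\lambda\sqrt m)$. For the absolute loss neither exponent can be improved.*

We complete the analysis with a learning rate. Let $f_V^*$ be a minimizer of $\mathcal E$.

**Theorem 4.** *Let $\overline Y=\overline X$ and $f_V^*=\int_X\varphi(y)K(\cdot,y)\,d\rho_X(y)$ with $\varphi\in L^2(\rho_X)$. Then*

$$E\big[\mathcal E(f_{\alpha_z})-\mathcal E(f_V^*)\big]\le\frac{2k^2L^2}{\lambda m}+\frac{3kL\|\varphi\|_{L^2(\rho_X)}}{\sqrt m}+\lambda\|\varphi\|^2_{L^2(\rho_X)}.$$

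The choice $\lambda=m^{-1/2}$ gives the order $m^{-1/2}$, whereas [17, Theorem 2] gives $m^{-1/4}$ for some unspecified $\overline Y$. The order $m^{-1/2}$ is known for independent centers [2, 16], and Theorem 4 uses only standard tools. We include it to show that the loss in Theorem 3 does not pass to the learning rate under this regularity condition.

Sections 3.1 and 3.2 give the representation of the solution and a robustness inequality in which the centers may vary. Theorems 1–3 are proved in Sections 3.3–3.5, and Theorem 4 in Section 4.

We write $\nu g=\int g\,d\nu$ and $\|g\|_\nu^2=\nu(g^2)$. The norm of a signed measure is its total variation. Further,

$$\rho_z=\frac1m\sum_i\delta_{z_i},\qquad\hat\nu=\frac1m\sum_j\delta_{y_j},\qquad\bar\nu=E\hat\nu,\qquad\eta=\frac{\sqrt N}m .$$

Thus $r=m^{-1/2}+\eta^{3/4}$, $\eta^2\le1/m\le r^2$ and $\eta^3\le r^4$.

## 3 Sample Error Analysis

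### 3.1 The generalized gradient

We first normalize. Replace $K$ by $K/k$, write $\alpha_j=kLu_j/(\lambda m)$, and put

$$\ell(w,t)=\frac{\lambda}{k^2L^2}\Big[V\Big(w-\frac{k^2L}\lambda t\Big)-V(w)\Big],\qquad\ell_f(x,w)=\ell(w,f(x)).$$

Then $|K|\le1$, and $\ell(w,\cdot)$ is convex, $1$-Lipschitz and vanishes at $0$. Risks are now measured in units of $k^2L^2/\lambda$, and functions in units of $k^2L/\lambda$.

Let $\mu$ and $\nu$ be probability measures on $Z$ and $X$, and let $g$ be a Borel function on $X$ with $|g|\le1$. On $L^2(\nu)$ consider

$$J(u)=\mu\ell_{f_u}+\nu(u^2+gu),\qquad f_u=\int K(\cdot,y)u(y)\,d\nu(y).\tag{5}$$

Unless stated otherwise, $g=0$. The minimizers of (1) and (2) give equal coefficients to equal centers. Hence these schemes are (5) for $(\rho_z,\hat\nu)$ and $(\rho,\hat\nu)$ respectively.

Put $K_\mu h(y)=\int h(x,w)K(x,y)\,d\mu$. If $h(x,w)$ is a generalized gradient of $\ell(w,\cdot)$ at $f_u(x)$, then $\xi=K_\mu h+2u+g$ is a generalized gradient of $J$ at $u$, and convexity of $\ell$ gives

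$$J(v)\ge J(u)+\nu(\xi(v-u))+\|v-u\|_\nu^2.\tag{6}$$

In particular, $u$ lies within $\|\xi\|_\nu$ of the minimizer.

In Sections 3.2–3.4 we assume that $V$ is continuously differentiable. This loses nothing. Mollification at scale $\varepsilon$ preserves the stated properties of $\ell$ and changes $J$ uniformly by $O(\varepsilon)$. By strong convexity it moves the minimizers by $O(\sqrt\varepsilon)$, uniformly in $z$, and our constants do not depend on $\varepsilon$.

The minimizer $u$ and the function $f=f_u$ then satisfy the familiar representation (compare [7, 17])

$$u=-\tfrac12(K_\mu h+g),\qquad h(x,w)=\partial_t\ell(w,f(x)).\tag{7}$$

We use (7) to define $u$ **at every point of $X$**, and not only on the support of $\nu$. We have $|u|,|f|\le1$, and $|u|\le1/2$ if $g=0$.

### 3.2 The robustness

The robustness estimate of [17] varies $\mu$ alone. We need to vary $\nu$ as well.

**Proposition 1.** *Let $(u,f,W)$ and $(u',f',W')$ be the minimizer, fitted function and minimal value of (5) for $(\mu,\nu)$ and $(\mu',\nu')$, with the same $g$. Put*

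$$R=W'-W-(\mu'-\mu)\ell_f+(\nu'-\nu)(u^2),$$

$$\Lambda=(\nu'-\nu)(u^2-u'^2),\qquad e=\|\mu'-\mu\|\,\|f'-f\|_\infty .$$

*Then*

$$\|u'-u\|_{\nu'}^2-e\le R\le\Lambda-\|u'-u\|_\nu^2+2e.\tag{8}$$

**Proof.** By (7), $\mu(hf')=-\nu'(u'(2u+g))$ and $\mu(hf)=-\nu(u(2u+g))$. Since $\ell_{f'}\ge\ell_f+h(f'-f)$ and $|h|\le1$,

$$\begin{aligned}W'&\ge\mu'\ell_f+\mu(h(f'-f))-e+\nu'(u'^2+gu')\\&=W+(\mu'-\mu)\ell_f-(\nu'-\nu)(u^2)+\|u'-u\|_{\nu'}^2-e.\end{aligned}$$

This is the left inequality. For the right one, exchange the two problems and use $|(\mu'-\mu)(\ell_{f'}-\ell_f)|\le e$. ∎

In particular, $|W'-W|\le C/m$ whenever $\|\mu'-\mu\|,\|\nu'-\nu\|\le2/m$.

We shall combine (8) with the replace-one argument of [5] under an exponentially tilted law. Tilting is the basis of the entropy method [4], and a related device is used for stable algorithms in [9]. Differences of optimal values are also used, for a fixed hypothesis space, in [15].

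Let $z'$ be an independent copy of $z$. For any quantity $A$ depending on $(z,z')$, let $A^j$ be its value after exchanging $z_j$ and $z_j'$.

**Lemma 1.** *Let $H=H(z)$ be bounded with $|H^j-H|\le C/m$ for all $j$, and let $|\theta|\le m$. Put*

$$E_\theta A=\frac{E(Ae^{\theta H})}{Ee^{\theta H}},\qquad q=\theta E_\theta H-\log Ee^{\theta H}\ge0 .$$

*Under $E_\theta$, $z'$ is independent of $z$ and has law $\rho^m$. For bounded $A$:*

(a) *if $A\ge0$, then $E_\theta A^j\le CE_\theta A$;*

(b) $|E_\theta(A^j-A)|\le C|\theta|\,E_\theta(|H^j-H|\,|A|)$;

(c) *if $E\exp(A^2/a^2)\le2$, then $E_\theta A^2\le a^2(1+q)$;*

(d) $q\le C\theta^2\sum_jE_\theta(H^j-H)^2$.

**Proof.** The density depends on $z$ only, and $q$ is its relative entropy. Exchangeability gives $E_\theta A^j=E_\theta(Ae^{\theta(H^j-H)})$. The exponent is bounded, so (a) and (b) follow. Part (c) follows from the entropy inequality $E_\theta Y\le q+\log Ee^Y$. Part (d) follows from the modified logarithmic Sobolev inequality [4, Theorem 6.15], which states that $q\le\sum_jE_\theta\Phi(\theta(H^j-H))$ with $\Phi(t)=e^t-t-1$. ∎

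We also use the standard Rademacher bound for kernel classes [3]. Here $\|\cdot\|_K$ is the norm of the reproducing kernel Hilbert space $\mathcal H_K$.

**Lemma 2.** *Let $K$ be a Mercer kernel with $|K|\le1$. Let $\Psi(x,w,t)$ be measurable, $1$-Lipschitz in $t$ and zero at $t=0$. For $a>0$ and $1\le n\le m$, with confidence $1-\delta$,*

$$\sup_{\|v\|_K\le a}\Big|\frac1n\sum_{i\le n}\Psi(x_i,w_i,v(x_i))-\int\Psi(x,w,v(x))\,d\rho\Big|\le Ca\sqrt{\frac{\log(2/\delta)}n}.$$

### 3.3 Proof of Theorem 1

For $s\in\{0,\frac12,1\}$ put $\mu_s=\rho+s(\rho_z-\rho)$, and let $J_s,u_s,f_s,W_s$ belong to $(\mu_s,\hat\nu)$. Thus $s=0$ is (2) and $s=1$ is (1). Define

$$Q=2W_{1/2}-W_0-W_1,\qquad D=(\rho_z-\rho)(\ell_{f_0}-\ell_{f_1}).$$

Since $2J_{1/2}=J_0+J_1$,

$$\begin{aligned}Q&=[J_0(u_{1/2})-W_0]+[J_1(u_{1/2})-W_1],\\ D&=[J_0(u_1)-W_0]+[J_1(u_0)-W_1].\end{aligned}\tag{9}$$

By (6) and $2W_{1/2}\le J_0(u_1)+W_1$, for all $s,s'$,

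$$\|f_s-f_{s'}\|_\infty^2\le\|u_s-u_{s'}\|_{\hat\nu}^2\le2Q,\qquad Q\le J_0(u_1)-W_0\le D.\tag{10}$$

We shall bound an exponential moment of $Q$ and the mean of $D$.

*Step 1: a deterministic reference.* Let $\bar u$ be the minimizer for $(\rho,\bar\nu)$, and put $v_s=u_s-\bar u$. Let $\pi$ be the $X$-marginal of $(\rho+\rho_z)/2$, and set

$$\Gamma(x,\tilde x)=(\hat\nu-\bar\nu)\big(K(x,\cdot)K(\tilde x,\cdot)\big),\qquad U=\iint|\Gamma|\,d\pi\,d\pi .$$

By (7) and $\mu_s\le\rho+\rho_z$, each of $\bar u,u_0,u_{1/2},u_1$ has the form $\int\tilde h(x)K(x,\cdot)\,d\pi$ with $|\tilde h|\le1$. Hence for any two of them $a,b$, possibly equal,

$$|(\hat\nu-\bar\nu)(ab)|\le U.\tag{11}$$

Proposition 1 for $(\rho,\bar\nu)$ and $(\rho,\hat\nu)$ now gives $\|v_0\|_{\hat\nu}^2\le2U$. With (10) and (11) we obtain

$$\|v_s\|_{\hat\nu}^2+\|v_s\|_{\bar\nu}^2\le C(U+Q).\tag{12}$$

If $N=0$, then $U=0$. Otherwise let each of $x,\tilde x$ be a fixed point or a sample point with fixed index, and condition on these points. Apart from at most two terms, of total size at most $4\eta$, $\Gamma(x,\tilde x)$ is a sum of at most $N$ independent centered terms bounded by $2/m$. Hoeffding's inequality, followed by Jensen's inequality for $\pi\otimes\pi$, gives

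$$E\exp\big(U^2/(C\eta^2)\big)\le2.\tag{13}$$

*Step 2: replacing one observation.* Apply Proposition 1 to $(\mu_s,\hat\nu)$ and $(\mu_s^j,\hat\nu^j)$, and call the resulting quantities $R_{sj},\Lambda_{sj},e_{sj}$. Put

$$G_{sj}=(\hat\nu^j-\hat\nu)(u_s^2-\bar u^2),\qquad b_{sj}=\|f_s^j-f_s\|_\infty .$$

Then $\Lambda_{sj}=G_{sj}+G_{sj}^j$, and $G_{sj}=0$ for $j>N$. We have $b_{sj}\le\|u_s^j-u_s\|_{\hat\nu}+1/m$ and $e_{sj}\le2b_{sj}/m$. By (8), $\|u_s^j-u_s\|^2_{\hat\nu}\le\Lambda_{sj}+6b_{sj}/m$. Therefore

$$b_{sj}^2\le4\Lambda_{sj}+Cm^{-2}.\tag{14}$$

As $e_{sj}\le b_{sj}^2+m^{-2}$, (8) also gives $|R_{sj}|\le C(|\Lambda_{sj}|+m^{-2})$. With $(c_0,c_{1/2},c_1)=(-1,2,-1)$,

$$Q^j-Q=(\rho_z^j-\rho_z)(\ell_{f_{1/2}}-\ell_{f_1})+\sum_sc_s(R_{sj}-G_{sj}).$$

By (10), it follows that

$$|Q^j-Q|\le C\Big(\frac{\sqrt Q}m+\frac1{m^2}+\sum_s\big(|G_{sj}|+|G_{sj}^j|\big)\Big).\tag{15}$$

*Step 3: the total influence.* Use Lemma 1 with $H=Q$ and $0\le\theta\le\varepsilon_0r^{-2}$. The absolute constant $\varepsilon_0\in(0,1]$ is chosen in Step 4, and until then no constant depends on it. Put

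$$T=E_\theta Q+r^2,\qquad M=E_\theta U+T .$$

Since $Q\ge0$, we have $q\le\theta E_\theta Q$, so $1+q\le T/r^2$. By (13) and Lemma 1(c), $E_\theta U\le C\eta\sqrt T/r$. Using $\eta^3\le r^4$, $\eta^2\le r^2$ and $r\le\sqrt T$, we get

$$\eta^2M\le Cr^2T.\tag{16}$$

Integrate over $z'$ and use (11), (12) and $|u_s^2-\bar u^2|\le|v_s|$. This gives

$$\begin{aligned}\sum_jE_\theta G_{sj}&=E_\theta(\bar\nu-\hat\nu)(u_s^2-\bar u^2)\le2M,\\ \sum_jE_\theta G_{sj}^2&\le\frac2mE_\theta\big(\|v_s\|_{\hat\nu}^2+\|v_s\|_{\bar\nu}^2\big)\le\frac{CM}m.\end{aligned}\tag{17}$$

Now (15) and Lemma 1(a) yield

$$\sum_{j\le N}E_\theta(Q^j-Q)^2\le\frac{CM}m,\qquad E_\theta(Q^j-Q)^2\le\frac{CT}{m^2}\quad(j>N).\tag{18}$$

By Lemma 1(b) and the Cauchy–Schwarz inequality,

$$\sum_jE_\theta\Lambda_{sj}=2\sum_jE_\theta G_{sj}+\sum_{j\le N}E_\theta(G_{sj}^j-G_{sj})\le4M+\frac{C\theta M}m\le CM .$$

So (14) gives $\sum_{j\le N}E_\theta b_{sj}^2\le CM$, and $b_{sj}\le C/m$ for $j>N$. By (16),

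$$\frac1m\sum_{j=1}^mE_\theta b_{sj}\le C\eta\sqrt M+\frac Cm\le Cr\sqrt T.\tag{19}$$

*Step 4: conclusion.* Put $A_j=(\rho_z-\rho_z^j)(\ell_{f_0}-\ell_{f_1})$. Then

$$\sum_jE_\theta A_j=E_\theta D,\qquad A_j^2\le\frac{8Q}{m^2},\qquad|A_j+A_j^j|\le\frac2m(b_{0j}+b_{1j}).$$

Write $2A_j=(A_j+A_j^j)-(A_j^j-A_j)$. Bound the first part by (19). Bound the second by Lemma 1(b) and (18), treating $j\le N$ and $j>N$ separately. With (16) this gives

$$E_\theta D\le Cr\sqrt T+C\theta\Big(\eta\sqrt{\frac{MT}m}+\frac Tm\Big)\le Cr\sqrt T+C\varepsilon_0T .$$

By (10), $T\le r^2+E_\theta D$. Choose $\varepsilon_0$ so that the last coefficient $C\varepsilon_0$ is at most $1/2$. Then $T\le Cr^2$ and $E_\theta D\le Cr^2$.

Taking $\theta=0$ and using (10) proves the bound in expectation. Taking $\theta=\varepsilon_0r^{-2}$ and using $q\ge0$ gives $\log Ee^{\theta Q}\le\theta E_\theta Q\le C$. By Markov's inequality, $Q\le Cr^2\log(2/\delta)$ with confidence $1-\delta$. Now (10) gives (4). ∎

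### 3.4 Proof of Theorem 2

Let $K$ be a Mercer kernel. We show that the random function $f_0$ lies within $O(m^{-1/2})$ of its mean in $\mathcal H_K$. We begin with linear functionals of $u_0$.

**Proposition 2.** *For every fixed Borel function $g$ with $|g|\le1$, the variable $\Xi=\hat\nu(gu_0)$ satisfies*

$$E\exp\big(m(\Xi-E\Xi)^2/C\big)\le2 .$$

**Proof.** We may assume $N\ge1$. Fix $\tau\in[m^{-1/2},1]$. For $t\in\{0,\tau\}$ consider (5) with $tg$ in place of $g$. Let $a_t$ and $\omega_t$ be the minimizer and minimal value for $(\rho,\hat\nu)$, and let $\bar a_t$ be the minimizer for $(\rho,\bar\nu)$. Thus $a_0=u_0$.

Put $H=\omega_\tau-\omega_0$ and $d=\|a_\tau-a_0\|_{\hat\nu}$. Comparison with $a_0$ gives $H\le\tau\Xi$, and (6) gives $H\ge\tau\Xi+d^2-\tau d$. Hence

$$d\le\tau,\qquad|H-\tau\Xi|\le\tau^2/4.\tag{20}$$

We apply Lemma 1 to this $H$, which depends only on $x_1,\dots,x_N$. Our aim is to bound

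$$S=\sum_{j\le N}E_\theta(H^j-H)^2 .$$

Let $\kappa=N/m$, and let $\rho_N$ be the empirical measure of $x_1,\dots,x_N$. Then $\hat\nu-\bar\nu=\kappa(\rho_N-\rho_X)$, $\hat\nu\ge\kappa\rho_N$ and $\bar\nu\ge\kappa\rho_X$. Define

$$B=\sup\Big\{|(\rho_N-\rho_X)\chi|:\ \chi\in\{|v|,\,v^2,\,v\bar a_0,\,v\bar a_\tau\},\ \|v\|_K\le1\Big\}.$$

Since $\|v\|_\infty\le\|v\|_K$, Lemma 2 gives $E\exp(NB^2/C)\le2$. Therefore

$$E_\theta B^2\le C(1+q)/N.\tag{21}$$

Suppose $v=K_\rho h$ with $|h|\le1$. The reproducing property gives $\|v\|_K^2=\rho(hv)\le\rho_X|v|\le\|v\|_{\rho_X}\le1$. Also $\|v\|_{\rho_X}^2\le\|v\|_{\rho_N}^2+B\|v\|_K^2$. Consequently

$$\|v\|_K^2\le\|v\|_{\rho_X},\qquad\|v\|_K^2\le\|v\|_{\rho_N}+B\|v\|_K,\qquad\|v\|_{\rho_X}\le\|v\|_{\rho_N}+B.\tag{22}$$

By (7), this applies to each of the following three choices of $v$.

*(i) $v=a_t-\bar a_t$.* Put $U_t=(\bar\nu-\hat\nu)(a_t^2-\bar a_t^2)$. By (22), Proposition 1 and $a_t^2-\bar a_t^2=v^2+2v\bar a_t$,

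$$\kappa\|v\|_K^4\le\|v\|_{\hat\nu}^2+\|v\|_{\bar\nu}^2\le U_t\le3\kappa B\|v\|_K .$$

Thus $U_t\le C\kappa B^{4/3}$. By (21),

$$M:=E_\theta(U_0+U_\tau)\le CN^{1/3}(1+q)/m.\tag{23}$$

*(ii) $v=a_t^j-a_t$ with $j\le N$.* Let $\Lambda_{tj}$ be the quantity in Proposition 1 for $(\rho,\hat\nu)$ and $(\rho,\hat\nu^j)$. Here $e=0$, so

$$\kappa\|v\|_{\rho_N}^2\le\Lambda_{tj}\le4\|v\|_K/m .$$

By (22), $\|v\|_K^2\le2\sqrt{\|v\|_K/N}+B\|v\|_K$, whence $\|v\|_K\le C(N^{-1/3}+B)$. So $0\le\Lambda_{tj}\le C(N^{-1/3}+B)/m$, which implies

$$\Lambda_{tj}^2\le C\big(N^{-1/3}\Lambda_{tj}/m+B^2/m^2\big).$$

As before, $\Lambda_{tj}=G_{tj}+G_{tj}^j$, where now $G_{tj}=(\hat\nu^j-\hat\nu)(a_t^2-\bar a_t^2)$. The computation in (17) gives $\sum_jE_\theta G_{tj}\le M$ and $\sum_jE_\theta G_{tj}^2\le8M/m$. By Lemma 1(b),

$$\sum_{j\le N}E_\theta\Lambda_{tj}\le2M+C|\theta|\sqrt{SM/m}\le C(M+\theta^2S/m).$$

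Combining the last two displays with (21) and (23), we obtain

$$\sum_{j\le N}E_\theta\Lambda_{tj}^2\le C(1+q+\theta^2S)/m^2.\tag{24}$$

*(iii) $v=a_\tau-a_0+\tau g/2$.* By (20), $\sqrt\kappa\|v\|_{\rho_N}\le2\tau$. The last inequality of (22) then gives

$$\kappa\big(\|a_\tau-a_0\|_{\rho_N}^2+\|a_\tau-a_0\|_{\rho_X}^2\big)\le C(\tau^2+\kappa B^2).\tag{25}$$

We now combine these estimates. By Proposition 1,

$$|H^j-H|\le|(\hat\nu^j-\hat\nu)(a_\tau^2-a_0^2)|+\Lambda_{0j}+\Lambda_{\tau j}.$$

Square and sum over $j\le N$. Then (21), (24), (25) and Lemma 1(d) give

$$S\le C\Big(\frac{\tau^2}m+\frac{1+q+\theta^2S}{m^2}\Big)\le C\Big(\frac{\tau^2}m+\frac{\theta^2S}{m^2}\Big).$$

Hence there is an absolute $\varepsilon_1\in(0,1]$ such that $S\le C\tau^2/m$ and $q\le C\theta^2\tau^2/m$ for $|\theta|\le\varepsilon_1m$.

The function $\theta^{-1}\log Ee^{\theta(H-EH)}$ tends to $0$ as $\theta\to0$ and has derivative $q/\theta^2$. Integration (Herbst's argument) gives

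$$\log Ee^{\theta(H-EH)}\le C\theta^2\tau^2/m,\qquad|\theta|\le\varepsilon_1m .$$

Markov's inequality at $\theta=\pm\varepsilon_1m$, together with (20), shows that

$$\mathrm{Prob}\{|\Xi-E\Xi|>C\tau\}\le2e^{-m\tau^2}.$$

This holds for every $\tau\in[m^{-1/2},1]$. It is trivial for $\tau>1$, because $|\Xi|\le1/2$. Integrating the tail proves the proposition. ∎

**Proof of Theorem 2.** Let $\bar f=Ef_0$ and $F=f_0-\bar f$. Then $F=\int K(\cdot,y)\,d\sigma(y)$, where $\sigma$ is the signed measure $u_0\,d\hat\nu$ minus its expectation.

We use the Gaussian sign argument from the positive semi-definite Grothendieck inequality (see [1]). Let $\mathsf G$ be an isonormal Gaussian process on the separable space $\mathcal H_K$, independent of $z$. Take a jointly measurable version of

$$g_{\mathsf G}(y)=\sqrt{K(y,y)}\ \mathrm{sgn}\,\mathsf G(K(\cdot,y)).$$

Then $|g_{\mathsf G}|\le1$ and $E_{\mathsf G}[\mathsf G(F)g_{\mathsf G}(y)]=\sqrt{2/\pi}\,F(y)$. Integrate against $\sigma$, use $\sigma F=\|F\|_K^2$, and apply the Cauchy–Schwarz inequality. The result is

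$$\|F\|_K^2\le\frac\pi2\,E_{\mathsf G}(\sigma g_{\mathsf G})^2 .$$

By Jensen's inequality and Proposition 2, $E\exp(m\|F\|_K^2/C)\le2$. Put $\gamma^2=\log(2/\delta)/m$. Then $\|F\|_K\le C\gamma$ with confidence $1-\delta/2$.

Since $\bar f$ is deterministic, Lemma 2 applies to $\Psi=\ell(w,\bar f(x)+t)-\ell(w,\bar f(x))$. Use it with radii $2^i\gamma$ and failure probabilities $2^{-i-2}\delta$, for $i\ge0$. The $i$-th deviation is at most $C2^i\sqrt{i+1}\,\gamma^2\le(4^{i-2}+C)\gamma^2$. Hence, with confidence $1-\delta/2$,

$$|(\rho_z-\rho)(\ell_f-\ell_{\bar f})|\le\tfrac14\|f-\bar f\|_K^2+C\gamma^2\qquad\text{for all }f\in\mathcal H_K .$$

By (6) and (9), $\|f_1-f_0\|_K^2\le\|u_1-u_0\|_{\hat\nu}^2\le D/2$. Applying the last display to $f_0$ and $f_1$ gives

$$D\le\tfrac14\|F\|_K^2+\tfrac14\big(2\|F\|_K^2+D\big)+C\gamma^2 .$$

So $D\le C\gamma^2$ with confidence $1-\delta$, and (10) gives both assertions. ∎

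### 3.5 Proof of Theorem 3

The absolute loss is homogeneous, so by rescaling the outputs we may take $\lambda=1$.

First let $X$ be one point and $K=1$, and let $w=1$ or $-1$ with probabilities $3/4$ and $1/4$. If $\bar w$ is the sample mean, then $f_0=1/4$, $f_1=\bar w/2$ and

$$\mathcal E(f_1)-\mathcal E(f_0)=\tfrac14(\tfrac12-\bar w).$$

The central limit theorem gives the Mercer assertion. It also gives the first assertion when $N\le C_1m^{2/3}$, for any fixed $C_1\ge1$.

Now let $N>C_1m^{2/3}$. We use a kernel of low rank whose large diagonal has been deleted. Both solutions nearly cancel the low rank part. The deleted diagonal then leaves a dip at the centers, which only the empirical risk notices.

We choose a small $\varepsilon\in(0,1/2)$ first, then $C_1$, then $m_0$. The constants $C$ do not depend on these choices.

*The construction.* By Bertrand's postulate there is a prime $p\in[\varepsilon/\eta,2\varepsilon/\eta]$. Then $\varepsilon\sqrt m\le p\le m^{2/3}$, and $p>5$ for large $m$. Let $\mathcal P$ be the set of polynomials of degree at most $5$ over $\mathbb F_p$, and put

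$$\phi(P)=\big(e^{2\pi iP(s)/p}\big)_{s\in\mathbb F_p}\in\mathbb C^p=\mathbb R^{2p}.$$

We use the real inner product, so $|\phi(P)|^2=p$. Write $P\sim P'$ if $P-P'$ is constant. Weil's bound [13, Theorem 5.38] states that $|\sum_se^{2\pi iP(s)/p}|\le(\deg P-1)\sqrt p$ when $1\le\deg P<p$. Hence

$$|\langle\phi(P),\phi(P')\rangle|\le4\sqrt p\qquad(P\not\sim P').\tag{26}$$

For uniform $P$ the values $P(s)$ are uniform and four-wise independent. So for a unit vector $\vartheta$, the variable $\langle\phi(P),\vartheta\rangle$ has mean $0$, variance $1/2$ and fourth moment at most $3/4$. Hölder's inequality gives

$$E|\langle\phi(P),\vartheta\rangle|\ge1/\sqrt6.\tag{27}$$

Let $X$ be the disjoint union of two copies $X_1,X_2$ of $\mathcal P$ and the set $X_3=\{\pm\sqrt p\,e_l:1\le l\le2p\}$, where $(e_l)$ is the standard basis. Give these parts the masses $\frac12,\frac14,\frac14$, spread uniformly. Let $\psi(y)$ equal $0$ on $X_1$, $\phi(y)$ on $X_2$, and $y$ on $X_3$. The relation $x\sim y$ means that both points are polynomials and differ by a constant. Put

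$$\gamma=\frac{p^{1/4}}{\sqrt{32N}},\qquad\Delta=\frac{\gamma N}{8m}=\frac{p^{1/4}\eta}{8\sqrt{32}},\qquad\beta=\gamma\Delta=\frac{\sqrt p}{256m},$$

and

$$K(x,y)=\begin{cases}1,&x\in X_3,\\[1mm]-\gamma\mathbf 1_{X_2}(x)+\dfrac{\langle\phi(x),\psi(y)\rangle}{8\sqrt p}\,\mathbf 1\{x\not\sim y\},&x\in X_1\cup X_2 .\end{cases}$$

By (26) and $\gamma\le1/2$, we have $k=1$.

The output is $0$ on $X_1$ and $1$ on $X_3$. On $X_2$ it is $1$ or $w_*=-\gamma/8-\beta$, with equal probabilities. The given centers run cyclically through $X_3$ in pairs $\sqrt p\,e_l,-\sqrt p\,e_l$.

*A good event.* Put $s_i=-1$ if $i\le N$ or $w_i=1$, and $s_i=1$ otherwise. For large $m$, each of the following holds with probability at least $0.9$.

1. No two sample points are related by $\sim$. Indeed, the failure probability is at most $m^2p^{-5}$.

2. The matrix $\Sigma=\hat\nu(\psi\psi^\top)$ satisfies $\Sigma\succeq I/32$. It suffices that every point of $X_3$ occurs at least $m/(64p)$ times as a center. If $N\le m/2$, the given centers ensure this. Otherwise each expected count is at least $m/(32p)\ge m^{1/3}/32$, and Chernoff's inequality with a union bound applies.

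3. The vector $\bar\psi=\hat\nu\psi$ satisfies $|\bar\psi|\le C\eta\sqrt p$. This follows from $E|\bar\psi|^2\le(N+1)p/m^2$.

4. For $\mu\in\{\rho,\rho_z\}$ and all unit vectors $\vartheta$,
$$\int_{X_1}|\langle\phi,\vartheta\rangle|\,d\mu-\int_{X_2}|\langle\phi,\vartheta\rangle|\,d\mu\ge\frac1{20}.$$
For $\rho$ the left side exceeds $1/10$, by (27). Lemma 2 for the kernel $\langle\phi(x),\phi(x')\rangle/p$, with $\phi=0$ on $X_3$, bounds the deviation by $C\sqrt{p/m}\le Cm^{-1/6}$.

5. By Chebyshev's inequality,
$$\Big|\rho_z(X_3)-\frac14\Big|+\Big|\frac1m\sum_{i:\,x_i\in X_2}s_i+\frac N{4m}\Big|\le\frac C{\sqrt m}.$$

We work on the intersection of these events.

*Two approximate solutions.* Put $\zeta=\Sigma^{-1}\bar\psi$, $b(y)=1-\langle\psi(y),\zeta\rangle$ and $\bar b=\hat\nu b$. Then

$$\hat\nu(b\psi)=0,\qquad\sqrt p\,|\zeta|\le C\varepsilon,\qquad0\le1-\bar b\le C\eta .$$

Choose $\varepsilon$ so that $\sqrt p\,|\zeta|\le1/40$. In particular, $|b-1|\le1/8$. Since $\Delta$ is of order $\varepsilon^{1/4}\eta^{3/4}$, we have $1-\bar b\le\Delta\le1/64$ for large $m$. We claim that $u_0$ and $u_1$ are close to $t_0b$ and $t_1b$, where

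$$t_0=\tfrac18,\qquad t_1=\tfrac18-\Delta .$$

Call $x$ *exceptional* if $x\sim y_j$ for some center $y_j\in X_2$. The exceptional set has $\rho_X$-measure at most $Np^{-5}\le1/m$. Off this set, the function $f_b$ of (5) equals $0$, $-\gamma\bar b$ and $\bar b$ on $X_1$, $X_2$ and $X_3$ respectively. For $s=0,1$ it follows that $t_sf_b>w_*$ at non-exceptional points of $X_2$. Also $t_sf_b<1$ everywhere.

By event 1, the exceptional sample points are exactly the $x_i\in X_2$ with $i\le N$. At these points the diagonal term is missing, so

$$t_1f_b(x_i)=-t_1\gamma\bar b-32\beta\,t_1b(x_i)\le\Big(-\frac\gamma8+2\beta\Big)-3\beta=w_* .$$

We now choose generalized gradients $h$ of the loss at $tf_b$, for $(\mu,t)=(\rho,t_0)$ and $(\mu,t)=(\rho_z,t_1)$.

- On $X_3$ take $h=-1$.
- On $X_2$ take $h(z_i)=s_i$ if $\mu=\rho_z$. If $\mu=\rho$, take $h=-1$ for $w=1$ and $h=1$ for $w=w_*$.
- On $X_1$ every value in $[-1,1]$ is allowed off the exceptional set. As these values vary over all of $X_1$, the vector $\int_{X_1\cup X_2}h\phi\,d\mu$ ranges over a compact convex set. By event 4 its support function is at least $1/20$ on the unit sphere, so it contains the ball of radius $1/20$ about $0$. Choose the values so that this vector equals $16\sqrt p\,t\zeta$.

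For $\rho_z$ this $h$ is admissible at every sample point. For $\rho$ it must be corrected on the exceptional set, which changes $K_\rho h$ by at most $2/m$.

In both cases $\mu\{x\sim y\}\le1/m$. Ignoring the factor $\mathbf 1\{x\not\sim y\}$ therefore changes $K_\mu h$ by at most $\sqrt p/(8m)$. The terms containing $\zeta$ cancel, and uniformly in $y$,

$$K_\mu h(y)+2tb(y)=-\mu(X_3)-\gamma\int_{X_2}h\,d\mu+2t+O(m^{-1/2}),$$

with an absolute implied constant. For $(\rho,t_0)$ the main term is $0$. For $(\rho_z,t_1)$, event 5 shows that it equals

$$-\frac14+\frac{\gamma N}{4m}+\frac14-2\Delta+O(m^{-1/2})=O(m^{-1/2}).$$

By (6), $\|u_s-t_sb\|_{\hat\nu}\le C/\sqrt m$ for $s=0,1$. This proves the claim.

*The risks.* At non-exceptional points of $X_1\cup X_2$, the functions $t_0f_b$ and $t_1f_b$ have the same conditional risk. On $X_3$ the loss of the second exceeds that of the first by $\Delta\bar b$. Therefore

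$$\mathcal E(f_1)-\mathcal E(f_0)\ge\frac{\Delta\bar b}4-\frac1m-\frac C{\sqrt m}\ge c\,\varepsilon^{1/4}\eta^{3/4}-\frac C{\sqrt m}.$$

Finally, $\eta^{3/4}\ge C_1^{3/8}m^{-1/2}$. For a large enough absolute constant $C_1$, the right side is at least $cr$. ∎

## 4 Approximation Error and Learning Rates

By Theorem 3, a decomposition through $\alpha^{(\rho)}$ can be expensive when $\overline Y=\overline X$. We therefore let the regularizer absorb the generalization gap. The proof uses the double sample technique for data dependent classes [6, 10]. Write $\mathcal E_z$ for the empirical risk.

**Proposition 3.** *If $\overline Y=\overline X$, then*

$$E\big[\mathcal E(f_{\alpha_z})-\mathcal E(0)\big]\le E\big[\mathcal E_z(f_{\alpha_z})-\mathcal E_z(0)+\lambda m\|\alpha_z\|^2\big]+\frac{2k^2L^2}{\lambda m}.$$

**Proof.** We use the normalization of Section 3.1. Give $\mathbb R^{2m}$ the inner product $\langle a,a'\rangle=\frac1m\sum_ja_ja_j'$. Let $\mathbf K(x)$ list the values $K(x,x_j)$ and $K(x,x_j')$ for $j\le m$, and put $F_a=\langle a,\mathbf K(\cdot)\rangle$. Then $|\mathbf K(x)|^2\le2$.

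The family of pairs $(F_a,|a|^2)$ contains $(f_1,\|u_1\|_{\hat\nu}^2)$, and it is unchanged when $z_i$ and $z_i'$ are exchanged. With independent random signs $\epsilon_i$, we obtain

$$\begin{aligned}E\big[(\rho-\rho_z)\ell_{f_1}-\|u_1\|_{\hat\nu}^2\big]&\le E\sup_a\big[(\rho_{z'}-\rho_z)\ell_{F_a}-|a|^2\big]\\&\le2E\sup_a\Big[\frac1m\sum_i\epsilon_i\ell(w_i,F_a(x_i))-\frac{|a|^2}2\Big].\end{aligned}$$

The contraction inequality of [14] states that removing $1$-Lipschitz maps from a Rademacher sum does not decrease its expected supremum, even when an arbitrary function of the index is added. So the last expression is at most

$$2E\sup_a\Big[\Big\langle a,\frac1m\sum_i\epsilon_i\mathbf K(x_i)\Big\rangle-\frac{|a|^2}2\Big]=E\Big|\frac1m\sum_i\epsilon_i\mathbf K(x_i)\Big|^2\le\frac2m .\qquad∎$$

**Proof of Theorem 4.** We return to the original units and write $\|\varphi\|=\|\varphi\|_{L^2(\rho_X)}$. As in [17], take the coefficients $\tilde\alpha_j=\varphi(x_j)/m$. Then $E[\lambda m\|\tilde\alpha\|^2]=\lambda\|\varphi\|^2$.

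Conditionally on $x_i$, the terms $\varphi(x_j)K(x_i,x_j)-f_V^*(x_i)$ with $j\ne i$ are independent and centered, with variance at most $k^2\|\varphi\|^2$. The term $j=i$ has mean absolute value at most $2k\|\varphi\|$. Hence

$$E|f_{\tilde\alpha}(x_i)-f_V^*(x_i)|\le3k\|\varphi\|/\sqrt m .$$

By the definition of $\alpha_z$ and the Lipschitz property of $V$,

$$E\big[\mathcal E_z(f_{\alpha_z})-\mathcal E_z(0)+\lambda m\|\alpha_z\|^2\big]\le\mathcal E(f_V^*)-\mathcal E(0)+\frac{3kL\|\varphi\|}{\sqrt m}+\lambda\|\varphi\|^2 .$$

Proposition 3 completes the proof. ∎
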